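# How much λ–assignment gains over pairwise swaps in clustering with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A size–constrained partition can be improved by transferring or swapping single objects or by solving a λ–assignment problem. It is asked how much the second method can still gain when the first has stopped. Assume normal clusters with a common covariance matrix, prescribed sizes and no trimming, and let the data be sampled from a density that is log–concave up to a bounded factor. Then, with high probability, the remaining gain in total log–likelihood for n objects, g clusters and d features is $O(g(g+d)\ln n)$ times the largest possible effect of one swap. The bound is uniform in the parameters and, as such, has the right order in n. It is derived from a dimension–free stability version of the Saks–Yu theorem on monotone maps. Examples on the line show that free variances, trimming, and slack in the size constraints can each leave a gain of order n.

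**Key words** model–based clustering; size constraints; λ–assignment problem; local search; cyclic monotonicity; power diagrams; log–concavity

## 1 Introduction

Partitional clustering algorithms alternate between estimating cluster parameters and reassigning objects. Without constraints, each object chooses its best cluster independently of the others. Bounds on the cluster sizes couple these choices and turn reassignment into a transportation problem. Aurenhammer et al. [4] described its solutions in the least–squares case by power diagrams, and Bradley et al. [7] built it into the k–means algorithm. A simpler alternative is to exchange two objects at a time, as Balzer et al. [5] do for capacity–constrained tessellations.

Gallegos and Ritter [11] offer both possibilities for their trimmed, heteroscedastic model. Their *single–point* reduction step transfers one object or swaps two. Their *multipoint* reduction step solves a λ–assignment problem. They compare the two with respect to speed. We ask instead: *when the single–point algorithm has stopped, how much is left for λ–assignment to gain?*

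For arbitrary weights, swaps give no guarantee, since an improvement may require a cyclic exchange among many clusters. For least–squares weights, the absence of improving swaps is *monotonicity* of the map from objects to cluster centers, whereas optimality is *cyclic* monotonicity, Rockafellar [16]. The two notions differ. Jiang et al. [12] recently studied conditions under which pairwise stability yields optimality for one–to–one matchings.

The result closest to ours comes from mechanism design. Saks and Yu [17] proved that a monotone map with *finite range* on a *convex domain* is cyclically monotone. Other proofs and extensions are due to Archer and Kleinberg [2], Frongillo and Kash [10], and Kushnir and Lokutsievskiy [13]. Ashlagi et al. [3] showed that convexity is essentially necessary in dimension at least two. Hence these theorems do not apply to a data set, which is finite.

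We prove a quantitative version that does apply, Theorem 2.2. If a monotone map with finite range is defined on all but a fraction ε of a convex body, then its mean distance from optimality is at most eε times the range of the weights. The constant depends neither on the dimension nor on the number of values. The proof uses Prékopa's theorem. Two of its ingredients are borrowed from optimal transport: the Minkowski interpolation of cells, Mérigot et al. [14], and the tilting of a measure by a convex potential, Cordero–Erausquin and Klartag [8] and Delalande and Mérigot [9]. There, two convex potentials are compared. Here, one of the two systems of cells has no potential and the task is to find one.

In Section 3 we deduce that, for a common covariance matrix, prescribed sizes, and samples from nearly log–concave densities, swaps miss the λ–assignment optimum by at most the effect of $O(g(g+d)\ln n)$ objects, Theorem 3.1. In Section 4 we show that this fails as soon as any one of three features of the model in [11] is admitted: free scales, trimming, or size bounds with slack. Our results compare the reduction steps. They make no statement about the global optimum of the cluster criterion.

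## 2 Reduction steps and pairwise separated cells

Let $x_1,\dots,x_n\in\mathbb R^d$. A *labelling* $\ell:1..n\to0..g$ assigns object $i$ to cluster $C_{\ell_i}$ or, if $\ell_i=0$, discards it. It is *admissible* if $n-r$ objects are discarded and the cluster sizes satisfy $n_j(\ell)\ge b_j$, where $r$ and $b_j\geq 1$ are given. The *classes* are the clusters and, if $r<n$, the set of discarded objects.

Let $\gamma_j$ be the ML estimate computed from $C_j$. The *weights* are $u_0=0$ and $u_j=\ln f_{\gamma_j}$ for the ML criterion. For the MAP criterion, $\ln n_j(\ell)$ is added to $u_j$. The *gain* of another labelling $\ell'$ is
$$\sum_{i}\big(u_{\ell'_i}(x_i)-u_{\ell_i}(x_i)\big).$$
The multipoint step passes to an admissible labelling of maximal gain. The criterion then increases by at least this gain, see the proof of [11], Proposition 3.1. We call $\ell$ *stable* if no admissible transfer of one object and no swap of two objects has positive gain. These are the labellings at which the single–point algorithm stops.

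Draw an arc $\ell_i\to\ell'_i$ for each relabelled object. By flow decomposition, see [1], Section 3.5, the arcs split into simple cycles and simple paths, the latter leading from classes that shrink to classes that grow. Swaps are cycles of length two and transfers are paths of length one. With only two classes, a stable labelling therefore admits no positive gain at all. Our question begins with three classes.

Until the end of Section 3 we let $r=n$ and compare labellings with the same cluster sizes. For normal populations $N_{m_j,V}$ with a common matrix $V$, known or estimated, terms depending only on $j$ or only on $x$ cancel from the gain. We may thus take
$$u_j(x)=\langle x,\theta_j\rangle,\qquad \theta_j=V^{-1}m_j .$$
From now on, $\theta_1,\dots,\theta_g$ are arbitrary, pairwise different vectors.

Swapping $i\in C_j$ and $i'\in C_k$ gains $\langle x_{i'}-x_i,\theta_j-\theta_k\rangle$. If no swap within some set of objects has positive gain, then any two clusters are separated, within this set, by a threshold in the direction $\theta_j-\theta_k$. That is, there is an antisymmetric matrix $t=(t_{jk})$ such that each of these objects satisfies $x_i\in P_{\ell_i}(t)$, where
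$$P_j(t)=\{x\mid \langle x,\theta_j-\theta_k\rangle\ge t_{jk}\text{ for all }k\}.\tag{1}$$
Two such *cells* meet at most in a hyperplane, but the cells need not cover the space.

For $\psi\in\mathbb R^g$ put
$$L_j(x)=\langle x,\theta_j\rangle-\psi_j,\qquad \varphi=\max_jL_j,\qquad R_j=\varphi-L_j\ge0 .$$
The special thresholds $t^\psi_{jk}=\psi_j-\psi_k$ yield the *power diagram* $P_j(t^\psi)=\{R_j=0\}$. If $\ell$ and $\ell'$ have the same cluster sizes then, for any $\psi$, the gain is
$$\sum_i\big(L_{\ell'_i}(x_i)-L_{\ell_i}(x_i)\big)\le\sum_iR_{\ell_i}(x_i).\tag{2}$$
We therefore seek a vector $\psi$ that makes $R_j$ small on $P_j(t)$. Our tool is Prékopa's theorem [15]: if $H(x,s)\ge 0$ is jointly log–concave then $s\mapsto\int H(x,s)\,dx$ is log–concave.

### 2.1 Proposition

*Let $\mu$ be a finite measure with a log–concave density such that the functions $\langle\cdot,\theta_j\rangle$ are $\mu$–essentially bounded. Let $t$ be antisymmetric with $\mu(P_j(t))>0$ for all $j$. Then there is $\psi\in\mathbb R^g$ such that $\mu(P_j(t^\psi))>0$ for all $j$ and*
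$$\sum_{j=1}^g\int_{P_j(t)}e^{-L_j}\,d\mu\;\le\;\int e^{-\varphi}\,d\mu .\tag{3}$$

**Proof.** Put
$$a_j(t)=\int_{P_j(t)}e^{-\langle x,\theta_j\rangle}\,\mu(dx),\qquad Z(w)=\int\min_j\big(w_je^{-\langle x,\theta_j\rangle}\big)\,\mu(dx).$$
Maximize the continuous function $Z$ over the simplex $\{w\ge0\mid\sum_jw_ja_j(t)=1\}$. It vanishes if some $w_j=0$ and is positive otherwise. A maximizer thus has the form $w_j=e^{\psi_j}$, and this defines $\psi$.

Since the $\theta_j$ are different, ties in the minimum form a null set. So $Z$ is continuously differentiable on the open orthant and $\partial_j Z(w)=a_j(t^\psi)$. By Lagrange's rule there is a number $c$ such that
$$a_j(t^\psi)=c\,a_j(t),\qquad j\in1..g.\tag{4}$$
Multiplying by $w_j$ and summing, we find $c=Z(w)=\int e^{-\varphi}d\mu>0$. In particular, $\mu(P_j(t^\psi))>0$. The left side of (3) equals 1, so it remains to show $c\ge1$.

Let $t^s=(1-s)t^\psi+st$, $0\le s\le1$. The set $\{(x,s)\mid x\in P_j(t^s)\}$ is convex. By Prékopa's theorem and (4),
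$$a_j(t^s)\ge a_j(t^\psi)^{1-s}a_j(t)^s=c^{1-s}a_j(t).$$
Hence
$$c^{1-s}\le\sum_jw_ja_j(t^s)=\sum_j\int_{P_j(t^s)}e^{R_j}e^{-\varphi}\,d\mu.\tag{5}$$

Put $\tau=\max_{j,k}|t_{jk}-t^\psi_{jk}|$. On $P_j(t^s)$ we have $L_j-L_k\ge s(t_{jk}-t^\psi_{jk})\ge-s\tau$ for all $k$. On this cell, therefore, $R_j\le s\tau$, and $R_j$ vanishes outside
$$N_s=\{x\mid 0<|L_k(x)-L_l(x)|\le s\tau\text{ for some }k,l\}.$$
The matrix $t^s$ is antisymmetric, so its cells are disjoint up to null sets. The right side of (5) is thus at most
$$c+(e^{s\tau}-1)\int_{N_s}e^{-\varphi}\,d\mu=c+o(s),$$
because $N_s$ decreases to the empty set as $s\downarrow0$. We have shown $c^{-s}\le1+o(s)$, which implies $c\ge1$. □

The following theorem is the announced stability version of the Saks–Yu theorem.

### 2.2 Theorem

*Let $\mu$ be a finite measure with a log–concave density, concentrated on a convex set $K\ne\emptyset$. Let $0<\Omega<\infty$ satisfy*
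$$\langle x-y,\theta_j-\theta_k\rangle\le\Omega\qquad\text{for all }x,y\in K,\ j,k\in1..g.$$
*Let $t$ be antisymmetric and let $E=K\setminus\bigcup_jP_j(t)$ be the uncovered part of $K$. Then there is $\psi\in\mathbb R^g$ such that $R_j\le\Omega$ on $K$ for all $j$ and*
$$\sum_{j=1}^g\int_{P_j(t)}R_j\,d\mu\;\le\; e\,\Omega\,\mu(E).\tag{6}$$

**Proof.** Subtracting $\theta_1$ from all $\theta_j$ changes neither the cells nor the functions $R_j$. After rescaling we may thus assume $\theta_1=0$ and $\Omega=1$. Whatever $\psi$ is, the functions $L_j$ and $L_k-L_j$ then oscillate by at most 1 on $K$. So do their maxima $\varphi$ and $R_j$.

Let $J=\{j\mid\mu(P_j(t))>0\}$. If $J$ is empty, take $\psi_j=\langle x_0,\theta_j\rangle$ with some $x_0\in K$. Otherwise apply Proposition 2.1 to the indices in $J$. Omitting the other indices only enlarges the cells. We obtain $(\psi_j)_{j\in J}$ such that $\varphi=\max_{j\in J}L_j$ satisfies
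$$\sum_{j\in J}\int_{P_j(t)}e^{-L_j}\,d\mu\le\int e^{-\varphi}\,d\mu\tag{7}$$
and $\inf_K(\varphi-L_j)=0$ for $j\in J$. For $j\notin J$, choose $\psi_j$ so that this infimum vanishes, too. On $K$, the function $\varphi$ is then the maximum of all $g$ functions $L_j$, and $R_j\le1$.

Subtracting $\sum_{j\in J}\int_{P_j(t)}e^{-\varphi}d\mu$ from (7) gives
$$\sum_j\int_{P_j(t)}(e^{R_j}-1)\,e^{-\varphi}\,d\mu\le\int_Ee^{-\varphi}\,d\mu .$$
The claim follows from $e^{R_j}-1\ge R_j$ and $\sup_Ke^{-\varphi}\le e\inf_Ke^{-\varphi}$. □

If $\mu$ is uniform on a convex body covered by the cells, then (6) says that they agree with a power diagram up to null sets. This is the conclusion of Saks and Yu, almost everywhere.

## 3 Common scale and prescribed cluster sizes

Let $X_1,X_2,\dots$ be independent with common distribution $F$ and density $f$. We assume

(LC) *there are a log–concave function $\rho$ and a number $\kappa\ge1$ such that $\rho\le f\le\kappa\rho$.*

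Besides log–concave densities, this covers the following two cases.

(A) The density is bounded between positive constants on a convex body and vanishes outside.

(B) The density is a finite normal mixture with a common covariance matrix. To see this, let that matrix be the identity, let $M$ be the convex hull of the means, and let $D$ be its diameter. For each $x$, the projection $z$ of $x$ onto $M$ satisfies $\langle x-z,m-z\rangle=0$ for at least one mean $m$. The squared distance from $x$ to the nearest mean thus lies between $\operatorname{dist}(x,M)^2$ and $\operatorname{dist}(x,M)^2+D^2$. So (LC) holds with a multiple of $e^{-\operatorname{dist}(\cdot,M)^2/2}$ and $\kappa=e^{D^2/2}/p_{\min}$, where $p_{\min}$ is the smallest mixing rate.

For a labelling $\ell:1..n\to1..g$ and parameters $\theta=(\theta_1,\dots,\theta_g)$ we introduce three quantities:

- $\Gamma(\ell,\theta)$ is the maximal gain among labellings with the same cluster sizes, that is, the gain of λ–assignment;
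- $\nu(\ell,\theta)$ is the maximal number of pairwise disjoint swaps with positive gain;
- $\Omega(\theta)=\max_{i,i',j,k}\langle X_i-X_{i'},\theta_j-\theta_k\rangle$ is the largest possible effect of one swap.

A stable labelling has $\nu=0$ for its own parameters.

### 3.1 Theorem

*There is an absolute constant $C$ with the following property. Assume (LC) and $2\le g\le n$. With probability at least $1-n^{-2}$, all labellings $\ell:1..n\to1..g$ and all pairwise different $\theta_1,\dots,\theta_g$ satisfy*
$$\Gamma(\ell,\theta)\le C\,\kappa\,\Omega(\theta)\,\big(\nu(\ell,\theta)+g(g+d)\ln n\big).\tag{8}$$

**Proof.** For arbitrary $\theta,t,\psi$, a matrix $h$, and a number $y$, consider the sets
$$K=\{x\mid\langle x,\theta_j-\theta_k\rangle\le h_{jk}\text{ for all }j,k\},$$
$$E=K\setminus\bigcup_jP_j(t),\qquad A_y=K\cap\bigcup_j\big(P_j(t)\cap\{R_j>y\}\big).$$
Whether a given point belongs to $E$ or $A_y$ is determined by the signs of at most $3g^2$ linear forms in $(\theta,t,h,\psi,y)$. This parameter has dimension at most $3g(g+d)$. Let $F_n$ be the empirical distribution. By Lemma A.1, with probability at least $1-n^{-2}$, all these sets satisfy
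$$F(E)\le2F_n(E)+\eta,\qquad F_n(A_y)\le2F(A_y)+\eta,\tag{9}$$
where $n\eta\le C_0\,g(g+d)\ln n$ with an absolute constant $C_0$. We argue on this event.

Fix $\ell$ and $\theta$. If $\Omega=0$ then $\Gamma=0$, so let $\Omega>0$. Choose $h_{jk}=\max_i\langle X_i,\theta_j-\theta_k\rangle$. Then $K$ contains the data and $\Omega$ satisfies the hypothesis of Theorem 2.2.

Set aside the $2\nu$ objects of a largest family of disjoint swaps with positive gain. No swap among the other objects has positive gain. By (1), there is $t$ such that $X_i\in P_{\ell_i}(t)$ for all of them. Hence $F_n(E)\le2\nu/n$. The measure $\mu$ with density $\rho\,1_K$ therefore satisfies
$$\mu(E)\le F(E)\le4\nu/n+\eta .$$

Take $\psi$ from Theorem 2.2. An object that was not set aside and has $R_{\ell_i}(X_i)>y$ lies in $A_y$. Using (2), (9), (LC), and (6), we obtain
$$\begin{aligned}
\Gamma\le\sum_iR_{\ell_i}(X_i)&\le2\nu\Omega+n\int_0^\Omega F_n(A_y)\,dy\\
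&\le2\nu\Omega+n\eta\Omega+2n\kappa\sum_j\int_{P_j(t)}R_j\,d\mu\\
&\le2\nu\Omega+n\eta\Omega+2e\kappa\Omega\,(4\nu+n\eta).
\end{aligned}$$
This is (8). □

Since (8) is uniform, $\theta$ may be estimated from $\ell$. No separation or general position of the parameters is required. For fixed $g$ and $f$, bounded parameters, and $\nu=0$, the theorem gives $\Gamma=O(\ln n)$ in case (A). In case (B) we have $\Omega=O(\sqrt{\ln n})$ almost surely, and so $\Gamma=O((\ln n)^{3/2})$.

We next draw two consequences for the algorithms. The first takes the re–estimation of the parameters into account.

### 3.2 Corollary

*Let $f$ be as in (A) and let $g\ge2$ be fixed. Almost surely, the following holds for all large $n$.*

*(a) Consider the model $N_{m_j,I}$ with sizes $b_j\ge\varepsilon n$, $\sum_jb_j=n$, where $\varepsilon>0$ is fixed. Applied to any stable labelling, the multipoint step relabels $O(\sqrt{n\ln n})$ objects and increases the criterion by $O(\ln n)$.*

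*(b) Let $\theta$ be fixed. Starting from any labelling, repeated application of the best swap attains $\Gamma=O(\ln n)$ after $O(n\ln n)$ swaps.*

*The constants depend only on $f$, $g$, and on $\varepsilon$ or $\theta$, respectively.*

**Proof.** By the Borel–Cantelli lemma, (8) holds for all large $n$. In the same way, Lemma A.1 yields a constant $B$ such that, eventually,
$$\text{every slab of width }w\text{ contains at most }B(nw+\ln n)\text{ data points.}\tag{10}$$
Let $D$ be the diameter of the support of $f$.

(a) Here $\theta_j=m_j$ is the mean of $C_j$. These means are almost surely different for all labellings. We have $\nu=0$ and $\Omega\le D^2$, so $\Gamma=O(\ln n)$.

The clusters $C_j$ and $C_k$ lie on opposite sides of a hyperplane. By (10) with $w=\varepsilon/(4B)$, at least half of $C_j$ is farther than $w$ from it. Hence $\|m_j-m_k\|\ge\Delta:=w/2$.

Let $\ell^*$ solve the λ–assignment problem and let $N$ be the number of relabelled objects. By linear programming duality there is $\psi$ with $R_{\ell^*_i}(X_i)=0$ for all $i$. Then $\Gamma=\sum_iR_{\ell_i}(X_i)$. At most $\Gamma/y$ objects have $R_{\ell_i}(X_i)>y$. Every other relabelled object lies in one of the slabs $\{|L_j-L_k|\le y\}$, $j\ne k$. Therefore
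$$N\le\Gamma/y+g^2B(2ny/\Delta+\ln n),$$
and $y=\sqrt{\ln n/n}$ gives $N=O(\sqrt{n\ln n})$.

The new means satisfy $b_j\|m_j^*-m_j\|\le ND$. By Steiner's formula, the criterion increases by
$$\Gamma+\tfrac12\sum_jb_j\|m^*_j-m_j\|^2\le\Gamma+\frac{gN^2D^2}{2\varepsilon n}=O(\ln n).$$

(b) Put $\Delta=\min_{j\ne k}\|\theta_j-\theta_k\|$. Let $y$ be the gain of the best swap, or 0 if no swap has positive gain. If $X_i$ takes part in an improving swap between $C_j$ and $C_k$, then $\langle X_i,\theta_j-\theta_k\rangle$ lies between the minimum of this function on $C_j$ and its maximum on $C_k$. That interval has length at most $y$.

By (10), $\nu\le g^2B(ny/\Delta+\ln n)$, and (8) gives $\Gamma\le C_1(ny+\ln n)$ with a constant $C_1$. As long as $\Gamma\ge2C_1\ln n$, the best swap thus reduces $\Gamma$ by $y\ge\Gamma/(2C_1n)$. Initially $\Gamma\le n\Omega$, and the claim follows. □

The logarithm in (8) cannot be removed. The next example shows this with fixed parameters. We do not claim that they are the means of the clusters, nor that the dependence of (8) on $g$ and $d$ is optimal.

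### 3.3 Proposition

*Let the data be uniform on $[-\frac12,\frac12]^2$ and let $\theta_1,\theta_2,\theta_3$ be unit vectors with sum zero. There is $c>0$ such that, with probability tending to 1, some labelling has $\nu=0$ and $\Gamma\ge c\ln n$ and differs in at least $c\sqrt{n\ln n}$ objects from every optimal labelling with the same sizes.*

**Proof.** Read indices modulo 3. For a center $z$ and $\delta>0$ put $y_j(x)=\langle x-z,\theta_j-\theta_{j+1}\rangle$, so that $y_1+y_2+y_3=0$. The sets
$$P_j=\{y_j\ge\delta,\ y_{j-1}\le\delta\}$$
are cells of the form (1). They cover the plane except for the triangle $E_z=\{y_1,y_2,y_3<\delta\}$ of area $\sqrt3\,\delta^2$. Choose $\delta$ so that this area is $\ln n/(2n)$.

There are of the order of $n/\ln n$ centers in $[-\frac14,\frac14]^2$ with disjoint triangles. Each triangle is free of data with probability $(1+o(1))n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some triangle is free with probability tending to 1. Labelling the data by its cells gives $\nu=0$.

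The half–strip $S_j=\{\delta/2\le y_j<\delta,\ y_{j+1}>\delta\}$ lies in $P_{j+1}$. Its intersection with the square has area at least $2c_1\delta$ for some constant $c_1>0$. By Chernoff's bound, with probability tending to 1, the half–strips of all centers contain at least $c_1n\delta$ points each.

Moving one point of each $S_j$ to cluster $j$ preserves the sizes and gains at least $3\delta/2$. Hence $\Gamma\ge c_1n\delta^2$. Finally, for $\psi_j=\langle z,\theta_j\rangle$ we have $R_j\le\delta$ on $P_j$. Each relabelled object thus contributes at most $\delta$ to the left side of (2), and an optimal labelling changes at least $\Gamma/\delta$ objects. □

The same cells show that the linear dependence on $\mu(E)$ in (6) is optimal. They also show that a condition like (LC) is needed. If $\delta$ is small and fixed and the data are uniform on the square with the triangle $E_0$ removed, then $\nu=0$ while $\Gamma$ is of order $n$.

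## 4 Free scales, trimming, and slack constraints

Corollary 3.2(a) assumes a common scale, no trimming, and constraints that determine the sizes. We now drop these assumptions one at a time, keeping a density of type (A). In each case the conclusion fails, and exchanges of any fixed length do not repair it for large $g$.

### 4.1 Theorem

*Let $d=1$, use the ML or the MAP criterion, and consider one of the following situations, with $n$ restricted so that the $b_j$ are integers.*

*(a) Free scales: $g\ge3$, model $N_{m_j,v_j}$, $r=n$, $b_j=n/g$. Put $k=g$.*

*(b) Trimming: $g\ge2$, model $N_{m_j,1}$, $b_j=n-r=n/(g+1)$. Put $k=g+1$.*

*(c) Slack: $g\ge3$, model $N_{m_j,1}$, $r=n$, $b_j=n/(g+2)$. Put $k=g-1$.*

*Then there are a density of type (A) and $c>0$ such that, almost surely for all large $n$, some admissible labelling has the following properties with respect to its own parameters. It is stable, no admissible relabelling of fewer than $k$ objects has positive gain, and the multipoint step increases the criterion by at least $cn$.*

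**Proof.** Let $q\ge3$ be the number of classes. We number them $1..q$; in (b), class 1 consists of the discarded objects. Put $I_1=[-T,0]$ and $I_j=[j-2,j-1]$ for $j\ge2$. The intervals $I_j$ and $I_{j+1}$ meet at the point $j-1$.

The labelling cuts the ordered sample into $q$ consecutive blocks. In (a) and (b) the blocks have equal sizes. In (c) the sizes are $2b,b,\dots,b,2b$ with $b=n/(g+2)$. We give $I_j$ the probability $n_j/n$ and specify below the conditional means $m_j$ and, where needed, variances. On a unit interval, a mean at relative position $p\in(0,1)$ and any variance in $(0,p(1-p))$ are attained by a positive, continuous density.

Almost surely, the limits of the blocks converge to the endpoints of the $I_j$, and their means and variances to the conditional ones. We first work with the limiting weights $u_j$, multiplied by a convenient positive constant. Choose constants $s_j$ so that the functions $w_j=u_j+s_j$ satisfy $w_j(j-1)=w_{j+1}(j-1)$. Define the *cost* of moving $x\in I_j$ to class $l$ as $c_{jl}(x)=w_j(x)-w_l(x)$. Then
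$$\text{a cycle gains }-\textstyle\sum\text{costs},\qquad\text{a path from }j\text{ to }l\text{ gains }s_j-s_l-\sum\text{costs}.\tag{11}$$

Call $c_{jl}$ *regular* if it is positive on $I_j$, apart from a simple zero at the common endpoint when $|j-l|=1$. For the sample, define constants and costs in the same way, matching the weights at the midpoints between adjacent blocks. The sample costs are polynomials of degree at most two whose coefficients converge, and the adjacent ones vanish at these midpoints. So, if $c_{jl}$ is regular, its sample version is eventually nonnegative on the whole $j$th block. Strict inequalities between limiting quantities carry over as well.

If $u_j$ and $u_{j+1}$ have the form $-(x-m)^2+\text{const}$, then
$$w_j(x)-w_{j+1}(x)=2(m_{j+1}-m_j)(j-1-x).\tag{12}$$
We will have $m_{j+1}-m_j\ge5/8$. Summing (12) shows that all costs between such classes are regular, and that they exceed 1 if $|j-l|\ge2$.

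*Cases (a) and (b).* Let $\sigma=1/(8(q-2))$ and choose
$$m_j=j-\tfrac32+\sigma\quad(2\le j<q),\qquad m_q=q-\tfrac74,$$
all with variance $1/10$. After scaling, $u_j=-(x-m_j)^2+\text{const}$ for $j\ge2$. Normalize $w_2(0)=0$. For $2\le j<q$, the value of $w_j$ at the right end of $I_j$ exceeds that at the left end by $2\sigma$. By concavity, $w_j>0$ on $I_j\setminus\{0\}$. Moreover, $w_q(q-2)=\frac14$ and $w_q(q-1)=-\frac14$, so $w_q\ge-\frac14$ on $I_q$.

Let the density be constant on $I_1$, with $T=12q$. In (b), $w_1=0$. In (a), the variance on $I_1$ is $T^2/12$, which gives
$$w_1(x)=-\frac{6\,x(x+T)}{5\,T^2}.$$
In both cases $w_1\ge0$ on $I_1$ and $-\frac18<w_1\le0$ on $[0,q-1]$. Also $w_1'(0)\le0<w_2'(0)$ and $w_2(x)<0$ for $x<0$. Together with (12), this shows:

- all costs except $c_{q1}$ are regular;
- $c_{jl}>1$ whenever $l\ge j+2$;
- $c_{q1}\ge-\frac14$ on $I_q$, and $c_{q1}(q-1)<-\frac18$.

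The class sizes are fixed, so any relabelling splits into simple cycles. By (11), a cycle with positive gain contains the arc $q\to1$ and no arc $j\to l$ with $l\ge j+2$. On its way from 1 to $q$ it must therefore visit every class. It moves $q=k\ge3$ objects. In particular, the labelling is stable.

Now move the $\lfloor\delta n\rfloor$ rightmost points of each block to the next class, those of block $q$ to class 1. Eventually these points are within $O(\delta)$ of the right ends of their intervals. The scaled gain is at least $(\frac18-O(\delta))\lfloor\delta n\rfloor$, which is of order $n$ for a small, fixed $\delta>0$.

*Case (c).* Here $q=g$. Take $T=1$ and
$$m_1=-\tfrac13,\qquad m_j=j-\tfrac32\quad(1<j<g),\qquad m_g=g-\tfrac74.$$
For the ML criterion we have, after scaling, $u_j=-(x-m_j)^2$ for all $j$, and we may choose
$$s_1=\tfrac19,\qquad s_j=\tfrac14\quad(1<j<g),\qquad s_g=\tfrac1{16}.$$
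For the MAP criterion, $s_1$ and $s_g$ both decrease by $2\ln2$, which does not affect what follows.

By (12) all costs are regular, so no cycle, and in particular no swap, has positive gain. A path must start in one of the two clusters with a surplus, 1 or $g$. By (11), it can gain only if it leads from 1 to $g$. Since $s_1-s_g=\frac7{144}<1$, it cannot skip a class. It therefore moves $g-1=k\ge2$ objects, and the labelling is stable.

Moving the $\lfloor\delta n\rfloor$ rightmost points of each of the blocks $1..(g-1)$ to the next cluster is admissible for small $\delta$. Its scaled gain is at least $(\frac7{144}-O(\delta))\lfloor\delta n\rfloor$.

In all three cases, the multipoint step increases the criterion by at least the gain of the relabelling exhibited. □

In (a) and (b), the length $k$ is the largest possible, since a simple cycle visits each class at most once.

## Appendix

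## A Uniform bounds for empirical frequencies

The following standard estimate was used in Section 3.

### A.1 Lemma

*Let $(A_z)_{z\in\mathbb R^p}$ be subsets of $\mathbb R^d$ such that "$x\in A_z$" is a fixed Boolean function of the signs of $N$ linear forms in $z$ with coefficients affine in $x$. Let $0<\alpha<1$ and*
$$\eta=\frac4n\Big(p\ln(4nN+1)+\ln\frac8\alpha\Big).$$
*With probability at least $1-\alpha$, all $z$ satisfy*
$$F(A_z)\le2F_n(A_z)+\eta\qquad\text{and}\qquad F_n(A_z)\le2F(A_z)+\eta .$$

**Proof.** A system of $M$ linear forms on $\mathbb R^p$ has at most $\sum_{i\le p}2^i\binom Mi\le(2M+1)^p$ sign vectors. The family thus cuts at most $S=(4nN+1)^p$ subsets out of any $2n$ points.

The relative deviation inequalities of Vapnik and Chervonenkis, see [6], Theorem 5.1, state that each of the assertions
$$F(A_z)-F_n(A_z)\le\sqrt{\eta F(A_z)}\ \text{ for all }z,\qquad F_n(A_z)-F(A_z)\le\sqrt{\eta F_n(A_z)}\ \text{ for all }z$$
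fails with probability at most $4Se^{-n\eta/4}=\alpha/2$. Now use $\sqrt{\eta a}\le(\eta+a)/2$. □
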